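# Conflict graphs capture the side-effects model of colocation up to polylogarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tasks that share a machine in a data center slow each other down. The side-effects model of Pascual and Rzadca describes this by a matrix of coefficients between $T$ types of tasks: the cost of a task is a weighted sum of the loads on its machine. A much cruder description is a conflict graph, in which two types either never share a machine or do not interact at all.

We prove that the cruder description loses little. From an arbitrary matrix of coefficients we draw one random graph. With probability at least $1-1/T$, for all workloads and all numbers $m\ge 2T$ of machines, allocations can be converted between the two models in polynomial time, and the maximum cost grows by a factor $O(\log T)$ in each direction. The total loss $O(\log^2T)$ is optimal up to a factor $\log\log T$: for some symmetric matrices, every graph loses $\Omega(\log^2T/\log\log T)$. Without the assumption on $m$, a graph on the $n$ tasks preserves the number of machines needed to meet given cost targets, within $O(\log n)$ in each direction.

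The loss becomes polynomial if each conflict must be decided deterministically from the coefficients of its own pair. It also becomes polynomial if linear costs are replaced by the bottleneck costs of vector scheduling.

## 1 Introduction

A data center keeps its machines busy by running many tasks on each of them. These tasks contend for caches, memory bandwidth and I/O, so the performance of each depends on its neighbors. A resource manager needs a description of this dependence.

One kind of description is qualitative. Anti-affinity rules list the pairs of services that must be kept apart. These pairs form a conflict graph, and allocation becomes a coloring problem.

The other kind is quantitative. In the side-effects model [13, 14], each task has a size and a type, and a coefficient $\alpha_{s,t}$ measures the harm that a unit of load of type $s$ does to a task of type $t$. Harm can be asymmetric, and it accumulates: a hundred mild neighbors may be intolerable although any ten are acceptable. A graph seems unable to express this.

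Pascual and Rzadca [14] studied the minimization of the maximum cost in this model. For a constant number of types they gave a PTAS (with constant coefficients) and a greedy approximation algorithm. For an unbounded number of types they proved inapproximability by encoding a graph in the coefficients.

We ask about the converse of that encoding. Given any matrix, is there a graph on the same types that behaves like it on *every* workload? If so, allocation can be delegated to a solver that understands only pairwise rules, and graph coloring is essentially the only source of large inapproximability in the model.

Our results are the following.

1. Every matrix has a graph such that each set of types that can coexist splits into $O(\log T)$ independent sets, and each independent set splits into $O(\log T)$ sets that can coexist (Theorem 1).
2. For $m\ge2T$ machines, the same graph preserves the optimal maximum cost of every workload within $O(\log T)$ in each direction, with polynomial-time conversions (Theorem 2).
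3. With one vertex per task, the number of machines needed to meet given cost targets is preserved within $O(\log n)$ in each direction, with no assumption on $m$. This reduction also works on-line, against an oblivious adversary and with known $n$, using fewer than $n$ migrations (Section 3.4).
4. For some matrices, the product of the two losses is $\Omega(\log^2T/\log\log T)$ for every graph (Theorem 3). The proof forces the graph to overestimate some workloads and underestimate others, so the two logarithms multiply.
5. The loss can be polynomial for deterministic pairwise tests (Proposition 1) and for vector scheduling (Proposition 7).

These results compare the two models matrix by matrix. They do not improve the worst-case approximation ratio, since coloring is itself hard to approximate.

## 2 Side Effects and Conflicts: Two Models

There are $m$ identical machines and a set $\mathcal T$ of $T\ge2$ types. A *workload* is a set of tasks. Task $i$ has a positive integer size $p_i$ and a type $t_i$, and $p_{\max}$ is the largest size. An *allocation* assigns each task to a machine. The *load vector* $x$ of a machine gives the total size $x_t$ of its tasks of each type $t$. We write $x(U)=\sum_{t\in U}x_t$.

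In the *side-effects model*, the coefficients satisfy $\alpha_{s,t}\ge0$ and $\alpha_{t,t}=1$. They need not be symmetric or bounded. A task of type $t$ on a machine with load vector $x$ has cost $\sum_s\alpha_{s,t}x_s$. The cost of a machine, or of an allocation, is the maximum cost of its tasks. The problem MSE asks for the minimum cost $OPT$ of an allocation.

We call a set $S$ of types *feasible* if
$$\sum_{s\in S\setminus\{t\}}\alpha_{s,t}\le1\qquad\text{for every }t\in S.$$
A machine that holds only types of a feasible set, each with load at most $D$, has cost at most $2D$.

In the *conflict model* we are given a graph $G$ on $\mathcal T$. An allocation is *conflict-free* if the types on each machine form an independent set. Its *$G$-cost* is the largest load of one type on one machine. This is the side-effects model with coefficient $\infty$ between adjacent types and $0$ between other distinct types. The minimum $G$-cost is $OPT_G$, which is $\infty$ if there is no conflict-free allocation. Both kinds of cost are at least $p_{\max}$.

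The *distortion* of $G$, for given $\alpha$ and $m$, is the least product $ab$ such that every workload satisfies
$$OPT_G\le a\cdot OPT\qquad\text{and}\qquad OPT\le b\cdot OPT_G. \tag{1}$$

For a nonempty set $S$ of types, let $J_S$ be the workload with $m$ unit tasks of each type in $S$. Singletons $S$ show that $a,b\ge1$. We use three further observations.

- **(W1)** If $S$ is feasible, then $OPT(J_S)\le2$.
- **(W2)** If $S$ is independent, then $OPT_G(J_S)=1$.
- **(W3)** Every $S$ contains an independent set of size at least $|S|/OPT_G(J_S)$.

For (W1) and (W2), put one task of each type on each machine. For (W3), consider a machine that receives at least $|S|$ tasks in an optimal conflict-free allocation.

The obvious way to obtain a graph is to compare each coefficient with a threshold, as in the compatibility test of [14]. No test of this kind works.

**Proposition 1.** *Suppose that the adjacency of $s$ and $t$ is a deterministic function of $T$, $\alpha_{s,t}$ and $\alpha_{t,s}$. Then on some matrix the distortion is at least $\lfloor\sqrt T\rfloor/2$.*

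*Proof.* Let all coefficients between distinct types equal $1/\sqrt T$. The graph is then empty or complete. If it is empty, $OPT_G(J_{\mathcal T})=1$. But some machine receives at least $T$ tasks, so $OPT(J_{\mathcal T})\ge\sqrt T$. If it is complete, apply (W1) and (W3) to a set of $\lfloor\sqrt T\rfloor$ types. ∎

## 3 Replacing coefficients by conflicts

Let $\ell=\lceil\log_2T\rceil$ and $\lambda=8\ell$. For distinct types put $w_{st}=\alpha_{s,t}+\alpha_{t,s}$. For a set $S$, let $w(S)$ be the sum of $w_{st}$ over its unordered pairs, and let $e(S)$ be the number of edges of $G$ inside $S$.

### 3.1 A random conflict graph

The algorithm RandomConflicts makes each pair $\{s,t\}$ an edge, independently, with probability $\min\{1,\lambda w_{st}\}$. We call a graph *good* if both of the following hold.

- **(G1)** $w(S)\le|S|/2$ for every independent set $S$.
- **(G2)** $e(S)\le\lambda\,(2w(S)+|S|)$ for every set $S$.

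**Proposition 2.** *RandomConflicts returns a good graph with probability at least $1-1/T$.*

*Proof.* Fix a nonempty $S$. It is independent with probability at most $\exp(-\lambda w(S))$. If $w(S)>|S|/2$, this is at most $T^{-4|S|}$.

By independence of the edges, $\mathbb E\,2^{e(S)}\le\exp(\lambda w(S))\le2^{2\lambda w(S)}$. By Markov's inequality, $S$ violates (G2) with probability at most $2^{-\lambda|S|}\le T^{-4|S|}$.

The total probability of failure is thus at most $2\big((1+T^{-4})^T-1\big)\le4T^{-3}\le1/T$. ∎

### 3.2 Splitting sets of types

Property (G1) bounds only the average interference in an independent set, so some members may still be badly overloaded. The algorithm Cascade separates them. It receives the members of an independent set one at a time and keeps them in bins $1,2,\dots$

> **Cascade.** Put the new element in bin 1. While some element $t$, in some bin $j$, has total weight $\sum_s w_{st}>1$ to the other elements of its bin, move $t$ to bin $j+1$.

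When no move applies, every bin is feasible.

**Theorem 1.** *Let $\alpha$ be any matrix of nonnegative coefficients and let $G$ be good for it. In polynomial time,*

*(i) every feasible set can be partitioned into at most $49\ell$ independent sets;*

*(ii) every independent set $S$ can be partitioned into at most $\ell$ feasible sets. Cascade does so with fewer than $|S|$ moves.*

*Proof.* (i) Every subset $U$ of a feasible set has $w(U)\le|U|$, so $e(U)\le3\lambda|U|$ by (G2). Hence every nonempty $U$ has a vertex with at most $6\lambda$ neighbors in $U$. Remove such vertices one by one and color them greedily in the reverse order. This uses at most $6\lambda+1\le49\ell$ colors.

(ii) Let $R_j$ be the set of elements that ever visit bin $j$. When $t$ leaves bin $j$, charge the move to the pairs that $t$ forms with the other elements then in the bin. These pairs have total weight greater than 1. No pair is charged twice at bin $j$, because $t$ never returns. Since $R_j$ is independent, (G1) gives
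$$|R_{j+1}|<w(R_j)\le|R_j|/2\qquad\text{whenever }R_{j+1}\ne\emptyset.$$
As $|R_1|=|S|\le2^\ell$, bin $\ell+1$ is never used. The number of moves is $\sum_{j\ge2}|R_j|<|S|$. ∎

### 3.3 Converting allocations

Theorem 1 does not yet compare allocations. Splitting increases the number of machines, and a machine may hold very unequal loads of its types. We handle both issues with covers.

A *cover* of a vector $x\in\mathbb R_{\ge0}^{\mathcal T}$ is a list of sets $S_i$ of types with *lengths* $y_i\ge0$, such that $\sum_{i:\,t\in S_i}y_i\ge x_t$ for all $t$. The next proposition turns a cover into an allocation. It sets aside $T$ machines to absorb rounding, as FillGreedy does in [14].

**Proposition 3.** *Let $m>T$, and let $W_t$ be the total size of the tasks of type $t$. Given a cover of $W$ of total length at most $Y$, one can compute in polynomial time an allocation in which every machine holds types from a single set of the cover, each with load at most $Y/(m-T)+p_{\max}$.*

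*Proof.* Minimize $\sum_iy_i$ over the covers that use the given sets. This linear program has $T$ constraints besides nonnegativity, so a basic optimal solution has at most $T$ positive lengths. Let $D=Y/(m-T)$ and reserve $\lceil y_i/D\rceil$ machines for $S_i$. In total we reserve at most $(m-T)+T=m$ machines.

At least $W_t/D$ machines are reserved for sets containing $t$. Fill them in turn with the tasks of type $t$, passing to the next machine once the load of this type reaches $D$. All these tasks get placed, and no such load exceeds $D+p_{\max}$. ∎

**Proposition 4.** *Let $G$ be good, and let $x$ be the load vector of a machine of cost at most $C$. One can compute in polynomial time a cover of $x$ by independent sets with total length at most $49\ell C$.*

*Proof.* Let $U$ be a nonempty subset of the support of $x$. Each $t\in U$ has $x_t\le C$. Moreover,
$$\sum_{\{s,t\}\subseteq U}w_{st}x_sx_t=\sum_{t\in U}x_t\sum_{s\in U\setminus\{t\}}\alpha_{s,t}x_s\le C\,x(U).$$
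Form a random subset of $U$ by including each $t$ independently with probability $x_t/C$. Apply (G2) to it, take expectations and multiply by $C^2$. We obtain
$$\sum_{\text{edges }\{s,t\}\subseteq U}x_sx_t\le\lambda\Big(2\sum_{\{s,t\}\subseteq U}w_{st}x_sx_t+C\,x(U)\Big)\le3\lambda C\,x(U).$$
Hence some $t\in U$ has neighbors in $U$ of total load at most $6\lambda C$.

Starting from the whole support, remove such types one by one. Then process the types in the reverse order. Give type $t$ the leftmost part of the interval $[0,(6\lambda+1)C)$ that has measure $x_t$ and is unused by its neighbors. There is enough room, since the neighbors already processed use measure at most $6\lambda C$.

Each type creates at most one new endpoint, so the interval is cut into at most $T+1$ pieces. The types using a piece form an independent set. These sets, with the lengths of their pieces, are the required cover. ∎

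**Theorem 2.** *Let $G$ be good for $\alpha$. For every workload and every $m>T$, in polynomial time,*

*(i) an allocation of cost $C$ can be converted into a conflict-free allocation of $G$-cost at most $50\ell\frac{m}{m-T}\,C$;*

*(ii) a conflict-free allocation of $G$-cost $C$ can be converted into an allocation of cost at most $4\ell\frac{m}{m-T}\,C$.*

*In particular, $G$ has distortion at most $800\lceil\log_2T\rceil^2$ for every $m\ge2T$.*

*Proof.* (i) Apply Proposition 4 to every machine. Together, the resulting sets cover $W$ with total length at most $49\ell mC$. Apply Proposition 3 and use $p_{\max}\le C$.

(ii) Split the set of types on each machine into at most $\ell$ feasible sets by Theorem 1, and give each set length $C$. This covers $W$ with total length at most $\ell mC$. Since the sets are feasible, Proposition 3 gives an allocation of cost at most $2\big(\ell\frac{m}{m-T}+1\big)C$. ∎

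Thus, for $m\ge2T$, a $\rho$-approximate conflict-free allocation for $G$ yields an $O(\rho\log^2T)$-approximate solution of MSE.

Some assumption on $m$ is needed. If all coefficients equal 1, then $OPT(J_S)=|S|$, so (1) and (W2) force independent sets to have at most $b$ types. A workload containing every type then has no conflict-free allocation unless $m\ge T/b$.

### 3.4 Any number of machines, and on-line arrivals

When types outnumber machines, we put the graph on tasks instead. Suppose that each of $n\ge2$ tasks has a cost target $C_i\ge p_i$. For a set $J$ of tasks, let $\mu(J)$ be the least number of machines on which all of them meet their targets.

**Corollary 1.** *In randomized polynomial time one can construct a graph $G$ on the tasks such that, with probability at least $1-1/n$, every set $J$ of tasks satisfies*
$$\frac{\chi(G[J])}{49\lceil\log_2n\rceil}\le\mu(J)\le\lceil\log_2n\rceil\,\chi(G[J]).$$

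*Proof.* For $j\ne i$, put $\alpha'_{j,i}=p_j\alpha_{t_j,t_i}/(C_i-p_i)$. If the denominator is zero, put $0$ when the numerator is zero and $2$ otherwise. A set of tasks meets its targets on one machine exactly when it is feasible for $\alpha'$. Apply Proposition 2 and Theorem 1 to $\alpha'$. ∎

**Corollary 2.** *Suppose that $n$ is known and that the tasks arrive on-line, in a sequence fixed in advance. Suppose that an on-line algorithm colors the graph of Corollary 1 with at most $\rho$ times the optimal number of colors. Then, with probability at least $1-1/n$, one can meet all targets after each arrival with $O(\rho\log^2n)$ times the optimal number of machines and fewer than $n$ migrations in total.*

*Proof.* Draw the edges between a task and the earlier tasks when it arrives, and let the coloring algorithm color it. Run Cascade separately on each color, with machines as bins. The bounds follow from Theorem 1. ∎

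## 4 Limits of conflict graphs

We now prove lower bounds that hold for all graphs, however they are constructed. Throughout this section, $q$ is a sufficiently large power of two.

### 4.1 Finding a large sparse subgraph

If random samples of a graph contain large independent sets, then a large part of the graph is sparse. The proof uses the fingerprint procedure of Kleitman and Winston [12], in the way that Blais and Seth [2] use it for property testing.

**Proposition 5.** *Let $H$ be a graph on $U$, and let $k$ be a positive multiple of $q^3$. Suppose that, with probability at least $1/2$, a sequence of $k$ independent uniform samples from $U$ contains $k/q^2$ distinct pairwise non-adjacent vertices. Then some $U'\subseteq U$ with $|U'|\ge|U|/q^3$ induces a graph of maximum degree at most $q^3|U|/k$.*

*Proof.* Put $f=k/q^3$ and $r=k/q^2=qf$, and suppose that no such $U'$ exists. Fix an order on $U$.

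Given $I\subseteq U$, start with $A=U$ and $F=\emptyset$. While $|A|\ge|U|/q^3$, take the first vertex $u$ of maximum degree in $H[A]$ and delete it from $A$. If $u\in I$, also add $u$ to $F$ and delete its neighbors from $A$. Denote the final set $A$ by $A(I)$.

Each addition to $F$ deletes more than $|U|/f$ vertices, so $|F|\le f$. Running the procedure on $F$ instead of $I$ gives the same steps, so $A(I)=A(F)$. If $I$ is independent, then $I\subseteq F\cup A(F)$.

Suppose that the sample contains an independent set of size $r$. Since $r-f\ge r/2$, there are disjoint sets of positions $P$ and $Q$, with $|P|\le f$ and $|Q|=r/2$, with the following property: all samples at $Q$ lie in $A(F)$, where $F$ is the set of samples at $P$. For fixed $P$ and $Q$, this has probability at most $q^{-3r/2}$. Summing over $P$ and $Q$ gives at most
$$\Big(\frac{ek}{f}\Big)^{f}\Big(\frac{2ek}{r}\Big)^{r/2}q^{-3r/2}=\Big(eq^3\,(2e/q)^{q/2}\Big)^{f}<\frac12,$$
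a contradiction. ∎

### 4.2 Two logarithms are needed

Put
$$h=\lfloor q/\log_2q\rfloor,\qquad B=q^8,\qquad K=q^{17},\qquad N=2^{40q},$$
so that $q^h\le2^q$. Take a complete $B$-ary tree of height $h$, with the root at depth 0. Each leaf holds $N$ *cells*, and each cell holds $N$ types. There are at most $2^{88q}$ types. Let $\mathcal T_v$ be the set of types below node $v$.

The coefficients are symmetric. Between distinct types of one cell, the coefficient is $1/q$. Between types of different cells, it is $K^{-(j+1)}$, where $j$ is the depth of the lowest common ancestor of their leaves. Two facts are immediate.

- **(F1)** Every set of at most $q$ types is feasible.
- **(F2)** If $v$ has depth $j$, every set of $K^{j+1}$ types of $\mathcal T_v$ that lie in distinct cells is feasible.

By (F2), a graph of small distortion has large sparse parts at every depth. We use them to build an independent set with many levels, in which a task of any level tolerates only a tiny fraction of the later levels. Ramsey's theorem inside the cells supplies the second logarithm.

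**Proposition 6.** *Let $1\le a\le q^2$, and let $G$ be a graph on these types. Suppose that every feasible set $X$ contains an independent set of size at least $|X|/a$. Then there are an independent set $S$ and nonnegative weights $\pi_t$ on $S$, of total at least $h/2$, with the following property. Every machine of cost at most $C$ whose load vector $x$ is supported on $S$ satisfies*
$$\sum_{t\in S}\pi_tx_t\le\frac{2aC}{q}.$$

*Proof.* **Blocks.** If $a\ge q$, put $z=1$. Otherwise put $\omega=\lfloor a\rfloor$ and $z=\lceil q^2/\omega\rceil$. In both cases $z\le q^2$. A *block* is an independent set of $z$ types in one cell.

We claim that any $2^{3q}$ types of a cell contain a block. This is trivial if $a\ge q$. Otherwise $G$ has no clique of size $\omega+1$, because such a clique would be feasible by (F1) and would violate the hypothesis. By the Erdős–Szekeres theorem [6], a graph with at least $\binom{z-1+\omega}{\omega}$ vertices has a clique of size $\omega+1$ or an independent set of size $z$. Since $(z-1)\omega\le q^2$,
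$$\binom{z-1+\omega}{\omega}=\sum_i\binom{z-1}{i}\binom{\omega}{i}\le\sum_i\frac{q^{2i}}{(i!)^2}\le e^{2q}\le2^{3q}.$$
This proves the claim.

On a machine of cost at most $C$, the types of one block have total load at most
$$Caz/q. \tag{2}$$
Indeed, if $a\ge q$, the block is one type and its load is at most $C$. If $a<q$, its load is at most $qC$, because all coefficients within a cell are at least $1/q$. Then (2) follows from $z\ge q^2/a$.

**Descending the tree.** We walk from the root to a leaf and select types on the way. At the current node $v$ we keep a set $U\subseteq\mathcal T_v$ of candidates, none of which is selected or adjacent to a selected type. Its *density* is $\delta=|U|/|\mathcal T_v|$. Initially $U$ contains all types.

Each step will multiply the density by at least $q^{-4}$, so $\delta\ge q^{-4h}\ge2^{-4q}$ throughout. At depth $j<h$ we distinguish two cases.

*Case 1: some child $v'$ of $v$ has $|U\cap\mathcal T_{v'}|\ge|U|/(2q^3)$.* We move to $v'$, keep these candidates, and select nothing. The density is multiplied by at least $B/(2q^3)\ge q^4$.

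*Case 2: there is no such child.* Let $k=K^{j+1}\le2^{17q}$. Since $|U|\ge2^{-4q}N^2$, two independent uniform samples from $U$ lie in the same cell with probability at most $N/|U|\le2^{-36q}$. Hence $k$ samples lie in distinct cells with probability at least $1/2$. They then form a feasible set by (F2), and so contain an independent set of size at least $k/q^2$.

Proposition 5 gives $U'\subseteq U$ with $|U'|\ge|U|/q^3$, in which all degrees are at most $\Delta=q^3|U|/k$. Note that $\Delta\ge1$. Choose a child $v'$ containing the most types of $U'$. Using the assumption of Case 2 for the second inequality, we have
$$|U'\cap\mathcal T_{v'}|\ge\frac{|U|}{q^{11}},\qquad|U'\setminus\mathcal T_{v'}|\ge\frac{|U|}{2q^3}.$$

Let $\sigma=k/q^{15}$, so that $\sigma\ge q^2\ge z$. We select $\lfloor\sigma/z\rfloor$ blocks from $U'\setminus\mathcal T_{v'}$, one at a time. After each selection we delete the block and its neighbors from $U'$. The total number of deleted types is at most
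$$\sigma(\Delta+1)\le\frac{2|U|}{q^{12}}\le\frac{|U|}{2q^{11}}.$$
Therefore $U'\setminus\mathcal T_{v'}$ always retains at least $|U|/(4q^3)$ types. By averaging, some cell contains at least $N\delta/(4q^3)\ge2^{3q}$ of them, so the next block exists.

Let $S_j$ be the union of the selected blocks. It is independent, and
$$|S_j|\ge\frac{\sigma}{2}=\frac{K^{j+1}}{2q^{15}}. \tag{3}$$
We move to $v'$, keeping as candidates the remaining types of $U'\cap\mathcal T_{v'}$. There are at least $|U|/(2q^{11})$ of them. The density is thus multiplied by at least $B/(2q^{11})\ge q^{-4}$.

The final density is at most 1, so Case 2 occurs at least as often as Case 1. It therefore occurs at least $h/2$ times.

**Weights.** Let $S$ be the union of the sets $S_j$. It is independent by construction. Give weight $\pi_t=1/|S_j|$ to each $t\in S_j$. The total weight is at least $h/2$.

Consider a nonempty machine of cost at most $C$ with load vector $x$ supported on $S$. Let $j$ be the least index with $x(S_j)>0$. The set $S_j$ consists of $|S_j|/z$ blocks, so by (2) it contributes at most $aC/q$ to $\sum_t\pi_tx_t$.

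All later sets $S_{j'}$ lie below the child chosen at depth $j$, whereas $S_j$ lies below its siblings. The coefficient between $S_{j'}$ and $S_j$ is therefore $K^{-(j+1)}$. A task with type in $S_j$ is present, so the later sets have total load at most $CK^{j+1}$.

By (3), each later set has size at least $K^{j+2}/(2q^{15})\ge qK^{j+1}$. Together they contribute at most $C/q$. The sum of the two contributions is at most $(a+1)C/q\le2aC/q$. ∎

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large $T$, some symmetric matrix with coefficients in $[0,1]$ has the following properties for every graph $G$ on its $T$ types.*

*(i) If every feasible set splits into at most $a$ independent sets, and every independent set splits into at most $b$ feasible sets, then $ab\ge c\log^2T/\log\log T$.*

*(ii) For every $m$, the distortion of $G$ is at least $c\log^2T/\log\log T$, even on workloads of unit tasks.*

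*Proof.* Let $q$ be the largest power of two with $2^{88q}\le T$. Use the matrix above, padded with types that interact with no other type. Since $qh=\Theta(\log^2T/\log\log T)$, it suffices to prove $ab\ge qh/8$ in both parts. As $b\ge1$, we may assume $2a\le q^2$.

(i) The hypothesis of Proposition 6 holds. Split the set $S$ that it provides into at most $b$ feasible sets. Each of them, with unit loads, has cost at most 2 and hence weight at most $4a/q$. Thus $h/2\le4ab/q$.

(ii) Let $a,b$ satisfy (1) on all workloads of unit tasks. By (W1) and (W3), Proposition 6 applies with $2a$ in place of $a$. For the set $S$ that it provides, (W2) gives $OPT(J_S)\le b$. Summing the weighted loads over the $m$ machines of an optimal allocation gives $mh/2\le m\cdot4ab/q$. ∎

### 4.3 Bottleneck costs

Theorem 2 relies on the linear form of the costs. Consider instead vector scheduling [4] with 0/1 demands. Each type uses a set of resources. On a machine, the load of a resource is the total size of the tasks that use it, and a task's cost is the largest load among its resources. Distortion is again defined by (1).

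**Proposition 7.** *For infinitely many $T$, there is a system of $T$ types and $O(T)$ resources for which every graph has distortion at least $T^{1/27}/2$, for every $m$.*

*Proof.* Let $\nu=q^{27}$. The types are the $T=\nu^2$ points of the affine plane over $\mathbb F_\nu$. The resources are its $\nu(\nu+1)$ lines, and each point uses the lines through it. Then $OPT(J_S)$ is the largest number of points of $S$ on one line. Let $a,b$ satisfy (1). We must prove $ab\ge q^2/2$, so we may assume $2a\le q^2$.

Take $k=q^9$ independent uniform points. A given triple lies on a common line with probability at most $2/\nu$, and $k^3=\nu$. Hence, with probability at least $2/3$, the points are distinct and no three are collinear. By (1) and (W3), they then contain an independent set of size at least $k/q^2$. Proposition 5 gives a set $U'$ of at least $\nu^2/q^3$ points in which all degrees are at most $\nu^2/q^6$.

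Form the disjoint union, over all lines, of the subgraphs that the lines induce in $U'$. Each point of $U'$ appears $\nu+1$ times and each edge appears once, so the average degree is at most $\nu/q^6$. By Turán's theorem, the union has an independent set of size at least
$$\frac{(\nu+1)|U'|}{1+\nu/q^6}\ge\nu(\nu+1)\,\frac{q^3}{2}.$$
Some line therefore contains an independent set of at least $q^3/2$ points. By (W2), $b\ge q^3/2$. ∎

## 5 Related Work

The side-effects model was introduced in [13] with a utilitarian objective, and the egalitarian objective was studied in [14, 15]. The algorithm FillGreedy of [14] groups types by a threshold on the coefficients and has ratio $2Tm/(m-T)$. To our knowledge, a representation of arbitrary coefficients by a graph, with polylogarithmic loss on all workloads, was not known.

*Graphs as models of wireless interference.* The closest work is that of Halldórsson and Tonoyan [8], who asked how well graphs represent cumulative interference between wireless links. With power control in doubling metrics, they obtain a tight loss of order $\log^*\Delta$, where $\Delta$ is the ratio of link lengths. They also prove impossibility results for general metrics and for bounds in terms of the number of links; see [9] for further developments.

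Their setting requires deterministic rules on pairs and a graph whose independent sets are all feasible. We relax both requirements and need no geometry. A link with fixed power is decoded when a sum of interference terms stays below a threshold. The proof of Corollary 1 therefore applies to links with fixed powers and arbitrary gains, provided that each link is decodable alone.

*Weighted conflicts.* Partitioning into feasible sets is a form of weighted improper coloring [7]. Average interference as a measure of schedule length, and the passage from average to maximum interference by repeated halving, appear in Kesselheim and Vöcking [11] and in Hoefer, Kesselheim and Vöcking [10]. Cascade is an on-line form of that halving argument. Classical scheduling with incompatible jobs [3] differs from our conflict model, because there the sizes of all compatible jobs on a machine add up.

*Random graphs and coloring.* For a uniform matrix, Proposition 2 is in essence Erdős's probabilistic construction of Ramsey graphs [5]. Overloading each level of a hierarchy by a larger next level is familiar from examples in defective coloring; see, e.g., [1]. Proposition 6 shows that such a hierarchy can be found inside an independent set of every graph that does not grossly overestimate costs.

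## 6 Conclusion

We compared the linear side-effects model with pairwise conflicts. With at least $2T$ machines, every matrix of coefficients can be replaced by one graph, for all workloads at once, at a total loss of $O(\log^2T)$. For some matrices, no graph achieves a loss below $\Omega(\log^2T/\log\log T)$. The analogous replacement fails by a polynomial factor for vector scheduling.

Two questions remain. The first is the factor $\log\log T$ between our bounds. The second is to construct a good graph deterministically, or to certify efficiently that a given graph is good. For uniform matrices, such a construction would already give explicit graphs with no clique or independent set of more than polylogarithmic size.

## References

1. Belmonte, R., Lampis, M., Mitsou, V.: Parameterized (approximate) defective coloring. In: STACS (2018)
2. Blais, E., Seth, C.: Testing graph properties with the container method. In: FOCS (2023)
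3. Bodlaender, H.L., Jansen, K., Woeginger, G.J.: Scheduling with incompatible jobs. Discrete Applied Mathematics 55 (1994)
4. Chekuri, C., Khanna, S.: On multidimensional packing problems. SIAM Journal on Computing 33 (2004)
5. Erdős, P.: Some remarks on the theory of graphs. Bulletin of the AMS 53 (1947)
6. Erdős, P., Szekeres, G.: A combinatorial problem in geometry. Compositio Mathematica 2 (1935)
7. Guðmundsson, B.Á., Magnússon, T.K., Sæmundsson, B.O.: Bounds and fixed-parameter algorithms for weighted improper coloring. arXiv:1509.00099 (2015)
8. Halldórsson, M.M., Tonoyan, T.: How well can graphs represent wireless interference? In: STOC (2015). arXiv:1411.1263
9. Halldórsson, M.M., Tonoyan, T.: Effective wireless scheduling via hypergraph sketches. arXiv:1806.10964 (2018)
10. Hoefer, M., Kesselheim, T., Vöcking, B.: Approximation algorithms for secondary spectrum auctions. In: SPAA (2011)
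11. Kesselheim, T., Vöcking, B.: Distributed contention resolution in wireless networks. In: DISC (2010)
12. Kleitman, D.J., Winston, K.J.: On the number of graphs without 4-cycles. Discrete Mathematics 41 (1982)
13. Pascual, F., Rzadca, K.: Partition with side effects. In: HiPC (2015)
14. Pascual, F., Rzadca, K.: Optimizing egalitarian performance in the side-effects model of colocation for data center resource management. In: Euro-Par, LNCS 10417 (2017). arXiv:1610.07339
15. Pascual, F., Rzadca, K.: Optimizing egalitarian performance when colocating tasks with types for cloud data center resource management. IEEE Transactions on Parallel and Distributed Systems 30 (2019)
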